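\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\Tau}{\mathrm T}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{Gph}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{On the Exact Convergence Threshold of Forward-Backward-Half-Forward Projection Methods with an Unbounded Skew Operator}
\author{Claude}
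\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The forward-backward-half-forward algorithm of Bello-Cruz and Hazaimah backtracks on an inner product inequality. A skew-adjoint summand $K$ of the forward operator drops out of this test, so the stepsizes stay bounded away from zero however large $K$ is. We ask whether convergence is also independent of $\|K\|$, and we allow $K$ to be unbounded. Consider the class of problems whose data satisfy bounds of the form $\|K^nx\|\le C\rho_1\cdots\rho_n$. We prove that: (i) each of the two variants of the algorithm converges on the whole class if and only if $\sum\rho_n^{-2}=\infty$; (ii) the worst-case gap of the first variant after $N$ steps has order $1/\sum_{n\le N}\rho_n^{-2}$; and (iii) with Tseng's more restrictive test the order improves to $1/\sum_{n\le N}\rho_n^{-1}$, which is optimal among all deterministic methods. Thus a rate independent of $\|K\|$ is attainable exactly under the Denjoy--Carleman condition. For a strongly monotone equation with analytic data, the larger stepsizes can turn convergence into failure.
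\end{abstract}

\section{Introduction}

This paper concerns the three operator inclusion
\begin{equation}\label{P}
\text{find } x\in\HH \text{ such that } 0\in(A_1+A_2+B)x,\qquad A_2=K+E,
\end{equation}
in a real Hilbert space $\HH$. Here $A_1$ is $\beta$-cocoercive, $B$ is maximal monotone, $E$ is monotone and Lipschitz, and $K$ is linear and skew-adjoint. Skew operators enter through duality: the optimality system for minimizing $f(x)+g(Lx)$ contains $K(x,v)=(L^*v,-Lx)$; see \cite{BC}. When $L$ is a differential operator, $K$ is unbounded, and the norms of its discretizations grow as the mesh is refined. We study what a splitting method can guarantee when it only evaluates $K$ and there is no bound on $\|K\|$.

\subsection{Splitting Iterations and Their Stepsizes}

Write $A:=A_1+A_2$. Tseng's forward-backward-forward method \cite{Tseng} and its forward-backward-half-forward (FBHF) extension by Brice\~no-Arias and Davis \cite{BD} start an iteration from
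\begin{equation}\label{trial}
y:=J_{\alpha B}(x^k-\alpha Ax^k),\qquad u:=x^k-y,\qquad g:=A_2x^k-A_2y,
\end{equation}
where $J_{\alpha B}:=(I+\alpha B)^{-1}$. Their backtracking versions reduce $\alpha$ until the \emph{norm test}
\begin{equation}\label{NT}
\alpha\|g\|\le\delta\|u\|
\end{equation}
holds. Bello-Cruz and Hazaimah \cite{BH} require only the \emph{inner product test}
\begin{equation}\label{IT}
\alpha\la g,u\ra\le\delta\|u\|^2,
\end{equation}
which for variational inequalities goes back to Solodov and Tseng \cite{ST}. They then project onto a separating halfspace ({\bf Method 1}) or take a Haugazeau step \cite{Hau} ({\bf Method 2}). Since $\la Ku,u\ra=0$, the operator $K$ disappears from \eqref{IT}. Skew terms are treated in a similar way in \cite{LP,Gis}.

The convergence proofs nevertheless use the size of $K$. The analysis in \cite{BH} assumes that $A_2$ is uniformly continuous, and \cite{Gis} bounds the projection multiplier from below by the inverse square of a Lipschitz constant. Recent relaxations of Lipschitz continuity \cite{OTL,RFGS} also force a linear operator to be bounded. For $L$-Lipschitz operators, the optimal gap after $N$ evaluations has order $L/N$; see \cite{Nem04,MS} for upper bounds and \cite{Nem92,OX} for lower bounds. This leads to our question: \emph{the stepsizes of Methods 1 and 2 need no bound on $K$; does their convergence need one?}

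An explicit method applies $K$ repeatedly, so the data must lie in the domain of every power of $K$. We measure their regularity by bounds $\|K^nx\|\le C\rho_1\cdots\rho_n$, where $1=\rho_0\le\rho_1\le\cdots$, and we require the other operators to preserve such bounds (Definition~\ref{class}). The answer is expressed by the sums
\[
S_p(N):=\sum_{n=0}^N\rho_n^{-p},\qquad p=1,2.
\]
\begin{description}
\item[(i)] If $\sum\rho_n^{-2}=\infty$, then Method 1 converges weakly and Method 2 converges strongly to the nearest solution (Theorems~\ref{weak} and \ref{strong}). Otherwise both can fail on a strongly monotone linear equation (Theorem~\ref{fail}).
\item[(ii)] The worst-case gap of Method 1 after $N$ steps has order $1/S_2(N)$ (Theorems~\ref{rate} and \ref{lower1}).
\item[(iii)] If \eqref{IT} is replaced by \eqref{NT}, the order becomes $1/S_1(N)$, without any knowledge of $\rho$. No deterministic method does better (Theorems~\ref{rate} and \ref{lower2}).
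\end{description}
The upper bounds apply once the relevant sum exceeds a constant. The constants in (ii) and (iii) depend neither on $K$ nor on $\rho$. Some special cases are the following.
\begin{center}
\begin{tabular}{llll}
$\rho_n$ & data for $K=d/dt$ & inner product test & norm test (optimal)\\ \hline
$L$ & bounded frequencies & $L^2/N$ & $L/N$\\
$\sqrt n$ & Gaussian blur & $1/\log N$ & $N^{-1/2}$\\
$n^a$, $\tfrac12<a<1$ & entire functions & may fail & $N^{a-1}$\\
$n$ & analytic functions & may fail & $1/\log N$
\end{tabular}
\end{center}

The closest work known to us on explicit iterations with unbounded operators is that of Caruso and Michelangeli on conjugate gradients \cite{CM}; see also \cite{CMbook}, where quasi-analytic vectors are used in this context. Their convergence theorem treats nonnegative self-adjoint linear equations and gives no rate. It also turns on the divergence of a sum, in their case of the reciprocal zeros of the residual polynomials. The condition $\sum\rho_n^{-1}=\infty$ is the Denjoy--Carleman condition. It is familiar from Jacobi matrices \cite{Akh} and from Nussbaum's quasi-analytic vectors \cite{Nus}. To our knowledge, neither the threshold in (i) nor the complexities in (ii) and (iii) for unbounded $\rho$ have appeared before.

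Section~\ref{s2} defines the problem classes, and Section~\ref{s3} recalls the algorithm. The positive results are proved in Section~\ref{s4} and the matching negative results in Section~\ref{s5}. Section~\ref{s6} discusses their scope.

\section{Preliminaries}\label{s2}

We use the terminology of \cite{HP}. We write $\NN:=\{0,1,\ldots\}$ and $\log_2^+t:=\max\{0,\log_2t\}$, and $\Pi_X$ denotes the projection onto a closed convex set $X$. The operators $A_1$ and $E$ are defined on $\HH$, while $K$ is densely defined with $K^*=-K$. We assume throughout that $M:=A_1+A_2+B$ is maximal monotone and that $Z:=\zer M\ne\varnothing$. Maximality is automatic if $K$ is bounded or $\dom B=\HH$ \cite[Corollary 25.5]{HP}.

\begin{proposition}[Theorem 5.5 of \cite{HP}]\label{fejer}
Let $(x^k)_{k\in\NN}$ be Fej\'er monotone with respect to $Z$, that is, let $\|x^k-z\|$ be nonincreasing for each $z\in Z$. If all its weak accumulation points lie in $Z$, then it converges weakly to a point of $Z$.
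\end{proposition}

Given the initial point $x^0$, we measure accuracy by the \emph{gap}
\[
G(x):=\sup_{(z,\eta)\in\gr M}\frac{\la\eta,x-z\ra}{1+\|z-x^0\|^2}.
\]
This function is nonnegative and weakly lower semicontinuous. By maximality, it vanishes exactly on $Z$. It is a variant of the restricted gap of \cite{Nes}, the supremum of the numerator over $\|z-x^0\|\le R$. That supremum is at most $(1+R^2)G(x)$, and our lower bounds use only points with $\|z-x^0\|\le2$.

Fix a sequence $\rho$ with $1=\rho_0\le\rho_1\le\cdots$, and let $\DD:=\bigcap_n\dom K^n$. For $m\in\NN$ and $x\in\DD$ put
\[
|x|_m:=\sup_{n\in\NN}\frac{\|K^nx\|}{\rho_{m+1}\cdots\rho_{m+n}},
\]
where the empty product is $1$. For $x\notin\DD$ put $|x|_m:=\infty$.

\begin{lemma}\label{scale}
Let $u\in\DD$ and $m\in\NN$.
\begin{description}
\item[(i)] $\|u\|\le|u|_{m+1}\le|u|_m$ and $|Ku|_{m+1}\le\rho_{m+1}|u|_m$.
\item[(ii)] If $Ku\ne0$ and $n\ge1$, then
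$\displaystyle\frac{\|Ku\|}{\|u\|}\le\rho_{m+n}\Big(\frac{|Ku|_m}{\|Ku\|}\Big)^{1/n}$.
\end{description}
\end{lemma}
\begin{proof}
Part (i) follows from the definition. For $j\ge1$,
\[
\|K^ju\|^2=-\la K^{j-1}u,K^{j+1}u\ra\le\|K^{j-1}u\|\,\|K^{j+1}u\|.
\]
So the ratios $\|K^{j+1}u\|/\|K^ju\|$ are positive and nondecreasing. Hence
$(\|Ku\|/\|u\|)^n\|Ku\|\le\|K^{n+1}u\|\le\rho_{m+n}^n|Ku|_m$.
\end{proof}

In the next definition, $\alpha_{-1}>0$ is the initial stepsize.

\begin{definition}\label{class}
Let $\kappa\ge1$. Problem \eqref{P} with initial point $x^0$ is \emph{of class $(\rho,\kappa)$} if $E$ is $\kappa$-Lipschitz, $|x^0|_0\le\kappa$, $\dist(x^0,Z)\le\kappa$, and
\begin{equation}\label{tame}
|Fx|_m\le\kappa(1+|x|_m)\qquad(x\in\HH,\ m\in\NN)
\end{equation}
for $F=A_1$, for $F=E$, and for $F=J_{\alpha B}$ with $0<\alpha\le\alpha_{-1}$.
\end{definition}

\begin{remark}
Condition \eqref{tame} holds for some $\kappa$ in each of the following cases.
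\begin{description}
\item[(i)] $K$ is bounded and $\rho_n=\max\{1,\|K\|\}$ for $n\ge1$. Then $|\cdot|_m=\|\cdot\|$, and the other operators are unrestricted.
\item[(ii)] The operator $A_1$, $E$ or $B$ has the form $x\mapsto Xx+b$, where $|b|_0<\infty$ and $X$ is bounded, linear and commutes with the spectral projections of $K^*K$.
\item[(iii)] $A_1=\Psi^*\circ\nabla f\circ\Psi$ and $B=\Psi^*\circ\partial h\circ\Psi$. Here $f$ is convex with Lipschitz gradient, $h$ is convex and Lipschitz, and $\Psi$ is a bounded linear map with $\sup_{\|v\|\le1}|\Psi^*v|_0<\infty$. Indeed, $J_{\alpha B}x=x-\alpha\Psi^*v$ with $\|v\|$ at most the Lipschitz constant of $h$. For $K=d/dt$, convolution with a Gaussian is such a map $\Psi$, with $\rho_n$ of order $\sqrt n$.
\end{description}
\end{remark}

\section{The Algorithm and Its Two Backtracking Tests}\label{s3}

As in \cite{BH}, fix $\theta,\delta,\bar\delta\in(0,1)$ with $\delta+\bar\delta<1$, and assume $\alpha_{-1}\le4\beta\bar\delta$. We include the relaxation parameter $\gamma\in(0,2)$ suggested there.

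\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf Step 1 (Backtracking).} Compute \eqref{trial} for $\alpha=\alpha_{k-1},\theta\alpha_{k-1},\theta^2\alpha_{k-1},\ldots$ until the test holds. Denote the accepted $\alpha,y,u,g$ by $\alpha_k,\bar x^k,u^k,g^k$. Stop if $u^k=0$.

\medskip
{\bf Step 2 (Projection).} Put $d_k:=\|u^k\|$, $w^k:=u^k/\alpha_k-g^k$, $r_k:=\bar\delta d_k^2/\alpha_k$ and
\[
\Tau_k:=\{x\mid\la w^k,x-\bar x^k\ra\le r_k\},\qquad
\Gamma_k:=\{x\mid\la x^0-x^k,x-x^k\ra\le0\}.
\]
{\bf Method 1:} $x^{k+1}:=x^k+\gamma(\Pi_{\Tau_k}(x^k)-x^k)$.\qquad
{\bf Method 2:} $x^{k+1}:=\Pi_{\Tau_k\cap\Gamma_k}(x^0)$.
\end{minipage}}\end{center}

We study both methods with the test \eqref{IT}, and then we set $p:=2$. We also study Method 1 with the test \eqref{NT}, and then we set $p:=1$. Each computation of \eqref{trial}, accepted or rejected, is a \emph{trial}, and its \emph{residual} is
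\[
e:=\|u\|/\alpha+\|g\|.
\]
The first $N$ trials use $N$ resolvents and at most $2N$ evaluations of each forward operator. Note that $u=0$ if and only if $x^k\in Z$, and that such a trial is accepted.

The letters $c,C$ denote positive constants that may change from line to line. For Method 1 they depend only on $\kappa,\alpha_{-1},\theta,\delta,\bar\delta,\gamma$. For Method 2 they may also depend on the problem and on $x^0$.

Put $v_k:=\la w^k,u^k\ra-r_k$ and $\lambda_k:=v_k/\|w^k\|^2$, so that $\Tau_k=\{x\mid\la w^k,x^k-x\ra\ge v_k\}$. Since \eqref{NT} implies \eqref{IT} and $A_2$ is monotone,
\begin{equation}\label{vk}
(1-\delta-\bar\delta)\frac{d_k^2}{\alpha_k}\le v_k\le\frac{d_k^2}{\alpha_k},\qquad
\|w^k\|\ge(1-\delta)\frac{d_k}{\alpha_k}.
\end{equation}
Thus $\lambda_k\le C\alpha_k$. If $p=1$, then $\|w^k\|\le2d_k/\alpha_k$, and so also $\lambda_k\ge c\alpha_k$. Both updates have the form
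\begin{equation}\label{rec}
x^{k+1}=x^k-\mu_kw^k+\tau_k(x^k-x^0).
\end{equation}
For Method 1, $\mu_k=\gamma\lambda_k$ and $\tau_k=0$. For Method 2, $\mu_k\ge0$ and $1+\tau_k\ge0$ are Lagrange multipliers of the two affine constraints, and we take $\tau_0:=0$. We write $\Lambda_k:=\sum_{j<k}\mu_j$.

\section{Convergence Analysis}\label{s4}

In this section the problem is of class $(\rho,\kappa)$. We first collect the estimates shared by the two methods.

\begin{lemma}\label{onetrial}
Suppose that $1+|x^k|_m\le\Theta<\infty$. Every trial at $x^k$ satisfies:
\begin{description}
\item[(i)] $|u|_{m+1}\le C(1+\alpha\rho_{m+2})\Theta$ and $|Ku|_{m+2}+|g|_{m+2}\le C\rho_{m+2}(1+\alpha\rho_{m+2})\Theta$;
\item[(ii)] $\la\eta,y-z\ra\le\la u/\alpha-g,y-z\ra+\bar\delta\|u\|^2/\alpha$ for all $(z,\eta)\in\gr M$;
\item[(iii)] $G(y)\le Ce$, provided that $e\le1$ and $\|x^k-x^0\|\le2\kappa$.
\end{description}
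\end{lemma}
\begin{proof}
By Lemma~\ref{scale}(i) and \eqref{tame}, both $|x^k-\alpha Ax^k|_{m+1}$ and $1+|y|_{m+1}$ are at most $C(1+\alpha\rho_{m+2})\Theta$. Since $g=Ku+Ex^k-Ey$, the same two facts give (i).

For (ii), note that $u/\alpha-g-A_1x^k\in(A_2+B)y$ and $\eta-A_1z\in(A_2+B)z$. With $a:=A_1x^k-A_1z$, monotonicity and cocoercivity give
\[
\la u/\alpha-g-\eta,y-z\ra\ge\la a,y-z\ra\ge\beta\|a\|^2-\la a,u\ra\ge-\frac{\|u\|^2}{4\beta}\ge-\frac{\bar\delta\|u\|^2}{\alpha}.
\]
In (iii) we have $\|u\|\le\alpha_{-1}e$, so the right side of (ii) is at most $Ce(1+\|z-x^0\|)$.
\end{proof}

\begin{proposition}\label{well}
The methods are well defined, with $|x^k|_{2k}<\infty$ and $\|x^k-x^0\|\le2\kappa$. Moreover:
\begin{description}
\item[(i)] If $p=2$, every $\alpha\le\delta/\kappa$ is accepted. Hence $\alpha_k\ge c$, and
\begin{equation}\label{weakw}
|\la w^k,q\ra|\le C(\|q\|+\|Kq\|)\,d_k\qquad(q\in\dom K).
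\end{equation}
\item[(ii)] For Method 1 and all $(z,\eta)\in\gr M$,
\begin{equation}\label{F}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-(2-\gamma)\mu_kv_k-2\mu_k\la\eta,\bar x^k-z\ra.
\end{equation}
In particular, the iterates are Fej\'er monotone and $\sum\mu_kd_k^2<\infty$.
\item[(iii)] For Method 2, $Z\subseteq\Tau_k\cap\Gamma_k$ and $\|x^k-x^0\|\le\dist(x^0,Z)$.
\end{description}
\end{proposition}
\begin{proof}
We argue by induction on $k$. By Lemma~\ref{onetrial}(i), the trial points at $x^k$ lie in $\DD$. Since $\la g,u\ra=\la Ex^k-Ey,u\ra\le\kappa\|u\|^2$, the test \eqref{IT} accepts every $\alpha\le\delta/\kappa$. Then \eqref{weakw} follows from $\la Ku^k,q\ra=-\la u^k,Kq\ra$.

Suppose that \eqref{NT} rejects every trial at $x^k$. Along these trials $\|u\|$ and $\|K^2u\|$ are bounded, by Lemma~\ref{onetrial}(i). Hence $\|g\|\le\kappa\|u\|+(\|u\|\|K^2u\|)^{1/2}=O(\|u\|^{1/2})$. Together with $\delta\|u\|<\alpha\|g\|$, this gives $\|u\|=O(\alpha^2)$ and $e=O(\alpha)$. So $y\to x^k$, and $G(x^k)=0$ by Lemma~\ref{onetrial}(iii). Then $x^k\in Z$ and the first trial is accepted, a contradiction.

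For the accepted trial, Lemma~\ref{onetrial}(ii) reads
\[
\la w^k,x^k-z\ra\ge v_k+\la\eta,\bar x^k-z\ra .
\]
Taking $\eta=0$ gives $Z\subseteq\Tau_k$. For Method 1, expand $\|x^k-\mu_kw^k-z\|^2$ and use $\mu_k\|w^k\|^2=\gamma v_k$ to obtain \eqref{F}. The rest of (ii) and the bound $\|x^{k+1}-x^0\|\le2\kappa$ follow by taking $\eta=0$ and using \eqref{vk}.

For Method 2, the inductive hypothesis $Z\subseteq\Gamma_k$ shows that $x^{k+1}$ exists and that $\|x^{k+1}-x^0\|\le\dist(x^0,Z)$. The variational characterization of the projection gives $Z\subseteq\Gamma_{k+1}$. For both methods, $|x^{k+1}|_{2k+2}<\infty$ by \eqref{rec} and Lemma~\ref{onetrial}(i).
\end{proof}

The multipliers of Method 2 are not bounded in advance. We control them by testing \eqref{rec} against a fixed vector of $\dom K$. Put $\phi_k(z):=\la x^k-x^0,z-x^k\ra$.

\begin{lemma}\label{mult}
Method 2 has the following properties.
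\begin{description}
\item[(i)] $\|x^k-x^0\|$ is nondecreasing, $\mu_k\ge\lambda_k$, and $\sum\mu_kd_k^2<\infty$.
\item[(ii)] $\|x^{k+1}-x^k\|+|\tau_k|\le C(\sqrt{\mu_k}+\mu_k)d_k$. In particular, $|\tau_k|/(1+\mu_k)\to0$ if the method does not stop.
\item[(iii)] $\phi_{k+1}(z)=(1+\tau_k)\phi_k(z)+\mu_k\big(r_k+\la w^k,\bar x^k-z\ra\big)$ for all $z\in\HH$.
\item[(iv)] There are numbers $h_k\in[c,C]$, $k\ge1$, with $\big|(1+\tau_k)/h_{k+1}-1/h_k\big|\le C\mu_kd_k$.
\end{description}
\end{lemma}
\begin{proof}
Let $a^k:=x^k-x^0$, so that $a^{k+1}=(1+\tau_k)a^k-\mu_kw^k$. Complementary slackness gives
\[
(1+\tau_k)\la a^k,x^{k+1}-x^k\ra=0,\qquad\mu_k\la w^k,x^{k+1}-\bar x^k\ra=\mu_kr_k.
\]
These identities yield (iii) and $\la a^{k+1},a^{k+1}-a^k\ra=\mu_kv_k$. Since $x^{k+1}\in\Tau_k$ and $\la a^k,a^{k+1}-a^k\ra\ge0$, we get
\begin{equation}\label{chain}
\frac{v_k^2}{\|w^k\|^2}\le\|x^{k+1}-x^k\|^2\le\mu_kv_k\le\|a^{k+1}\|^2-\|a^k\|^2.
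\end{equation}
With \eqref{vk}, this proves (i) and $\|x^{k+1}-x^k\|\le C\sqrt{\mu_k}\,d_k$.

Let $q:=\Pi_Z(x^0)-x^0\in\dom K$ and $h_k:=\la a^k,q\ra$. Because $Z\subseteq\Gamma_k$,
\begin{equation}\label{hk}
0<\|a^1\|^2\le\|a^k\|^2\le h_k\le\|q\|^2\qquad(k\ge1).
\end{equation}
By \eqref{weakw}, $|(1+\tau_k)h_k-h_{k+1}|=\mu_k|\la w^k,q\ra|\le C\mu_kd_k$. This gives (iv), and also $|\tau_k|\le C\|x^{k+1}-x^k\|+C\mu_kd_k$. The last assertion of (ii) holds because $\sqrt{\mu_k}\,d_k\to0$.
\end{proof}

The next estimate replaces the bound on $\|K\|$. Its proof charges the regularity lost in each iteration to the multiplier of that iteration.

\begin{proposition}\label{key}
Let $\varepsilon\in(0,1]$. Suppose that the first $N$ trials all have residual greater than $\varepsilon$, and that $k$ of them are accepted. Then
\[
S_p(N)\le C\big(1+\log(1/\varepsilon)+\Lambda_k\big).
\]
\end{proposition}
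\begin{proof}
\emph{Loss of regularity.} For a large constant $C_0\ge2$, put
\[
\Theta_0:=1+\kappa,\qquad\Theta_{j+1}:=C_0(1+\mu_j\rho_{2j+2}^p)^2\,\Theta_j\quad(j<k).
\]
We claim that $1+|x^j|_{2j}\le\Theta_j$ for $j\le k$. If this holds for some $j<k$, Lemma~\ref{onetrial}(i) gives
\[
\mu_j|w^j|_{2j+2}\le C\frac{\mu_j}{\alpha_j}(1+\alpha_j\rho_{2j+2})^2\Theta_j\le C(1+\mu_j\rho_{2j+2}^p)^2\Theta_j.
\]
The second inequality uses $c\le\alpha_j\le C$ if $p=2$, and $c\le\mu_j/\alpha_j\le C$ if $p=1$. Also $|\tau_j|\le C(1+\mu_j)$ and $|x^j-x^0|_{2j+2}\le2\Theta_j$. So \eqref{rec} proves the claim. For large $C_0$, Lemma~\ref{onetrial}(i) also shows that every trial of the iterations $0,\ldots,j$ satisfies
\begin{equation}\label{Ku}
|Ku|_{2j+2}\le C_0\rho_{2j+2}^2\Theta_j .
\end{equation}
For $j\le k$ define
\[
n_j:=\Big\lceil\log_2\frac{4C_0\Theta_j}{\delta\varepsilon}\Big\rceil\ge j+1,\qquad
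m_j:=2j+2+n_j,\qquad L_j:=\rho_{m_j}^{1+2/n_j}.
\]
Then
\begin{equation}\label{mj}
m_0\le C(1+\log(1/\varepsilon)),\qquad0<m_{j+1}-m_j\le C(1+\mu_j\rho_{m_j}^p).
\end{equation}

\emph{Size of the multipliers.} Consider one of the first $N$ trials, made in one of the iterations $0,\ldots,j$. If $\|Ku\|>\delta\varepsilon/4$, then $|Ku|_{2j+2}\le2^{n_j}\rho_{m_j}^2\|Ku\|$ by \eqref{Ku}, and Lemma~\ref{scale}(ii) gives $\|Ku\|\le2L_j\|u\|$. Since $e>\varepsilon$, in every case
\begin{equation}\label{gb}
\|g\|\le\delta e/4+(\kappa+2)L_j\|u\|.
\end{equation}
If the trial is rejected, then
\begin{equation}\label{rej}
\alpha\ge c/L_j .
\end{equation}
For $p=2$ this follows from Proposition~\ref{well}(i). For $p=1$, rejection gives $e\le2\|g\|/\delta$, so \eqref{gb} yields $\delta\|u\|/\alpha<\|g\|\le2(\kappa+2)L_j\|u\|$.

We deduce that $\mu_j\ge cL_j^{-p}$ for $j<k$. If $p=1$, this follows from \eqref{rej}, because $\alpha_j$ is either $\alpha_{-1}$ or $\theta$ times a rejected stepsize. If $p=2$, apply \eqref{gb} to the accepted trial to get $\|w^j\|\le e\le CL_jd_j$, and use $\mu_j\ge c\lambda_j$ with \eqref{vk}.

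\emph{Summation.} Either $\rho_{m_j}>2^{n_j}$ or $L_j\le4\rho_{m_j}$. Hence $\rho_{m_j}^{-p}\le C\mu_j+2^{-j}$ for $j<k$. By \eqref{mj},
\[
\sum_{m_j\le n<m_{j+1}}\rho_n^{-p}\le C(\rho_{m_j}^{-p}+\mu_j)\le C(\mu_j+2^{-j}).
\]
Adding these inequalities gives $S_p(m_k)\le C(1+\log(1/\varepsilon)+\Lambda_k)$.

If $k\ge N/2$, then $m_k\ge N$ and the proof is complete. Otherwise more than $N/2$ trials were rejected, and the last of them has $\alpha\le\alpha_{-1}\theta^{N/2-1}$. From \eqref{rej} and $L_k\le\rho_{m_k}^3$ we get $\rho_{m_k}^{-1}\le C\theta^{N/6}$. Therefore
$S_p(N)\le S_p(m_k)+CN\theta^{N/6}\le S_p(m_k)+C$.
\end{proof}

\begin{corollary}\label{dich}
Let $p=2$ and $\sum\rho_n^{-2}=\infty$, and suppose that the method does not stop. If $\sum\mu_k<\infty$, then $(x^k)_{k\in\NN}$ has a weak accumulation point in $Z$.
\end{corollary}
\begin{proof}
By Proposition~\ref{key}, the residuals have infimum zero. They are all positive, and only finitely many trials are rejected. So the residuals of the accepted trials tend to zero along a subsequence. Along it, $d_k\to0$ and $G(\bar x^k)\to0$ by Lemma~\ref{onetrial}(iii). The result follows because the iterates are bounded and $G$ is weakly lower semicontinuous.
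\end{proof}

\subsection{Convergence of Method 1}

Suppose that $k$ of the first $N$ trials are accepted. Score each trial point by its residual. If $k\ge1$, score the average $\hat x^k:=\Lambda_k^{-1}\sum_{j<k}\mu_j\bar x^j$ by $1/\Lambda_k$. Let $y^N$ be a point of least score, or the solution found if the method has stopped. This choice needs no further evaluations and no knowledge of $\rho$ or $\kappa$.

\begin{theorem}\label{rate}
Run Method 1 with the test \eqref{IT} ($p=2$) or \eqref{NT} ($p=1$). There is a constant $C$, independent of $K$ and $\rho$, such that
\[
G(y^N)\le\frac{C}{S_p(N)}\qquad\text{whenever }S_p(N)\ge C.
\]
\end{theorem}
\begin{proof}
Summing \eqref{F} gives $\la\eta,\hat x^k-z\ra\le\|x^0-z\|^2/(2\Lambda_k)$, so $G(\hat x^k)\le1/(2\Lambda_k)$. With Lemma~\ref{onetrial}(iii), this shows that a point of score at most $\varepsilon\le1$ has gap at most $C\varepsilon$. If all scores exceed $\varepsilon$, Proposition~\ref{key} gives $S_p(N)\le C_1/\varepsilon$ for a constant $C_1$. So when $S_p(N)\ge2C_1$, some score is at most $2C_1/S_p(N)$.
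\end{proof}

We turn to the iterates themselves, first with the norm test.

\begin{proposition}\label{normtest}
Suppose that $\sum\rho_n^{-1}=\infty$ and that $A_2+B$ is strongly monotone. Then Method 1 with the test \eqref{NT} stops at the solution $x^*$ or converges strongly to it.
\end{proposition}
\begin{proof}
Let $\sigma>0$ be the modulus of strong monotonicity. The proof of Lemma~\ref{onetrial}(ii) now gives the additional term $\sigma\|y-z\|^2$ on the left. Hence $\sigma\|y-x^*\|^2\le Ce$ for every trial with $e\le1$. The same term improves \eqref{F} and gives $\sum\mu_k(d_k^2+\|\bar x^k-x^*\|^2)<\infty$. By Proposition~\ref{key}, either the residuals have infimum zero or $\sum\mu_k=\infty$. In both cases $\inf_k\|x^k-x^*\|=0$, and Fej\'er monotonicity finishes the proof.
\end{proof}

The proof of the next theorem passes from averages to iterates through weak asymptotic regularity, as in nonlinear ergodic theory \cite{Bruck}.

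\begin{theorem}\label{weak}
If $\sum\rho_n^{-2}=\infty$, then Method 1 with the test \eqref{IT} stops at a solution or converges weakly to one.
\end{theorem}
\begin{proof}
Assume that the method does not stop. If $\sum\mu_k<\infty$, then $\sum\mu_kd_k<\infty$ by the Cauchy--Schwarz inequality. By \eqref{weakw}, $\la x^k,q\ra$ converges for every $q$ in the dense set $\dom K$. The bounded sequence $(x^k)$ therefore converges weakly, and its limit lies in $Z$ by Corollary~\ref{dich}.

Now let $\sum\mu_k=\infty$ and $x^{k_i}\rightharpoonup x$. Fix $H>0$, and let $l_i$ be the least index with $\Lambda_{l_i}-\Lambda_{k_i}\ge H$. Since $\mu_j\le C$, this difference is at most $H+C$. Hence
\[
\Delta_i:=\sum_{k_i\le j<l_i}\mu_jd_j\le\Big((H+C)\sum_{j\ge k_i}\mu_jd_j^2\Big)^{1/2}\to0.
\]
Let $z^i$ be the average of the points $\bar x^j$, $k_i\le j<l_i$, with weights $\mu_j$. It lies within $\Delta_i/H$ of the corresponding average of the points $x^j$. For these $j$ and for $q\in\dom K$, \eqref{weakw} gives $|\la x^j-x^{k_i},q\ra|\le C(\|q\|+\|Kq\|)\Delta_i$. Thus $z^i\rightharpoonup x$.

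Summing \eqref{F} over the same indices gives
\[
\la\eta,z^i-z\ra\le\frac{\|x^{k_i}-z\|^2}{2H}\qquad\text{for all }(z,\eta)\in\gr M.
\]
Let $i\to\infty$ and then $H\to\infty$. We obtain $G(x)=0$, and Proposition~\ref{fejer} applies.
\end{proof}

\subsection{Convergence of Method 2}

\begin{theorem}\label{strong}
If $\sum\rho_n^{-2}=\infty$, then Method 2 stops at $x^*:=\Pi_Z(x^0)$ or converges strongly to it.
\end{theorem}
\begin{proof}
Let $R:=\|x^*-x^0\|$. Since $\|x^k-x^0\|\le R$, the method can only stop at $x^*$. Assume that it does not stop, and put $R_\infty:=\lim\|x^k-x^0\|\le R$. By \eqref{hk},
\[
\|x^k-x^*\|^2\le R^2-\|x^k-x^0\|^2.
\]
It therefore suffices to find a solution in the closed ball of center $x^0$ and radius $R_\infty$, for then $R_\infty=R$. If $\sum\mu_k<\infty$, Corollary~\ref{dich} provides one.

Let $\sum\mu_k=\infty$ and fix $(z,\eta)\in\gr M$. The numbers $\phi_k(z)$ are bounded. Lemma~\ref{mult}(iii)--(iv) and Lemma~\ref{onetrial}(ii) give, for $k\ge1$,
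\[
\frac{\mu_k}{h_{k+1}}\la\eta,x^k-z\ra\le\frac{\phi_{k+1}(z)}{h_{k+1}}-\frac{\phi_k(z)}{h_k}+C_{z,\eta}\,\mu_kd_k .
\]
Sum over $1\le k<l$. By the Cauchy--Schwarz inequality, the right side is $O(1+\sqrt{\Lambda_l})$, while the weights $\mu_k/h_{k+1}$ add up to at least $c(\Lambda_l-\mu_0)$. Let $x$ be a weak accumulation point of the averages of the iterates with these weights. Then $\la\eta,x-z\ra\le0$. The weights do not depend on $(z,\eta)$, so $x\in Z$. Finally, $x$ lies in the required ball.
\end{proof}

\section{Sharpness of the Results}\label{s5}

\subsection{Lower Bounds for Methods 1 and 2}

In this subsection the test is \eqref{IT} and $\alpha:=\alpha_{-1}$. Let $\HH$ be the real Hilbert space of square summable sequences $x=(x_0,x_1,\ldots)$ with $x_0\in\RR$ and $x_m\in\CC$ for $m\ge1$. Let $\nu\in(0,1]$, let $Q\ge2$ be an integer to be chosen, and put
\[
s_0:=0,\quad b_0:=\nu,\qquad s_m:=Q^m,\quad b_m:=1-i\quad(m\ge1).
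\]
We consider the problem
\begin{equation}\label{inst}
A_1=E=0,\qquad(Kx)_m:=is_mx_m,\qquad(Bx)_m:=b_mx_m .
\end{equation}
It is $\nu$-strongly monotone, and $Z=\{0\}$. The resolvents of $B$ are diagonal contractions, so the problem is of class $(\rho,1)$ whenever $|x^0|_0\le1$. We only consider such initial points, with $x^0\ne0$.

For $\nu=1$, identify $x$ with the periodic function $x_0+\sqrt2\,\mathrm{Re}\sum_{m\ge1}x_me^{is_mt}$. Then \eqref{inst} is the restriction to an invariant subspace of the equation
\begin{equation}\label{ode}
x+\mathsf Hx+x'=0,
\end{equation}
where $\mathsf H$ is the Hilbert transform on the circle.

Every trial is accepted. A direct computation gives $w^k_m=\chi_mx^k_m$ and $|w^k_m|=\omega_m|u^k_m|$, where
\[
\chi_m:=\frac{(1-i\alpha s_m)(b_m+is_m)}{1+\alpha b_m},\qquad\omega_m:=(\alpha^{-2}+s_m^2)^{1/2}.
\]
Moreover $\lambda_k=(1-\bar\delta)d_k^2/(\alpha\|w^k\|^2)$, and \eqref{rec} becomes
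\begin{equation}\label{diag}
x^{k+1}_m=(1-\mu_k\chi_m)x_m^k+\tau_k(x^k_m-x^0_m).
\end{equation}
The coordinates of $u^k$ and of $w^k$ satisfy the same recursion.

As $s_m\to\infty$, the ratio $\chi_m/s_m^2$ tends to $\alpha/(1+\alpha-i\alpha)$, which is not real. So there is $\vartheta\in(0,1/2]$, depending only on $\alpha$, such that for all large $Q$ and all $m\ge1$,
\begin{equation}\label{angle}
|\chi_m|\ge\vartheta\omega_m^2,\qquad|1-\mu\chi_m|\ge\frac{|\mathrm{Im}\,\chi_m|}{|\chi_m|}\ge2\vartheta\quad(\mu\in\RR).
\end{equation}
The second bound prevents a high frequency from being removed in one step. Put
\[
c_1:=\frac{\min\{1,\gamma\}(1-\bar\delta)}{\alpha},\qquad
\bar\zeta:=\min\Big\{1,\sqrt{c_1\vartheta/128}\Big\},\qquad
\underline\zeta:=\frac{\vartheta\bar\zeta}{6}.
\]
Fix $Q$, independently of $\nu$ and $\rho$, so large that \eqref{angle} holds and, for all $m\ge1$,
\begin{equation}\label{Q}
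|\chi_m|\ge8\max\{1,|\chi_{m-1}|,\omega_m\},\qquad\omega_{m-1}\le\bar\zeta\omega_m,\qquad\omega_m\ge2/\underline\zeta .
\end{equation}

We now show that each frequency present in $x^0$ is amplified until it limits the multiplier, and that it keeps doing so afterwards.

\begin{lemma}\label{emerge}
Method 2 does not stop on \eqref{inst}. For either method there are $k_*\ge0$ and $m_*\ge1$ such that, for every $m\ge m_*$ with $x^0_m\ne0$,
\[
\mu_k\le Cs_m^{-2}\qquad\text{at every iteration }k\ge N_m:=k_*+\log_2^+\big(d_{k_*}/|x_m^0|\big).
\]
For Method 1 one can take $k_*=0$ and $m_*=1$, and $C$ is independent of $\nu$, $\rho$ and $x^0$.
\end{lemma}
\begin{proof}
Here $w^k=M\bar x^k$, so $\la w^k,\bar x^k\ra\ge0$. For Method 2, Lemma~\ref{mult}(iii) and induction give
\begin{equation}\label{pos}
\phi_{k+1}(0)\ge(1+\tau_k)\phi_k(0)+\mu_kr_k>0 .
\end{equation}
Thus $x^{k+1}\ne0$, and the method does not stop.

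Put $t_k:=\mu_k|\chi_m|$ and $\xi:=\vartheta/100$. We choose $k_*$ and $m_*$ so that, for $k\ge k_*$ and $j\ge m\ge m_*$,
\begin{equation}\label{pert}
|\tau_k|\le\xi(1+t_k),\qquad|\tau_k|(\|u^0\|+\|w^0\|)\le\xi(1+t_k)d_k,\qquad|x_j^{k_*}|\ge|x_j^0|.
\end{equation}
For Method 1 these hold with $k_*=0$ and $m_*=1$. For Method 2, Lemma~\ref{mult}(ii) gives $k_*\ge1$ with $|\tau_k|\le\xi(1+\mu_k)$ for $k\ge k_*$, which implies the first inequality. The same lemma gives $|\tau_k|\le C|\chi_m|^{-1/2}(1+t_k)d_k$, which implies the second for large $m$. By \eqref{diag}, $x_j^{k_*}=f(\chi_j)x_j^0$ for a polynomial $f$ of degree $k_*$, independent of $j$, with leading coefficient $\pm\prod_{k<k_*}\mu_k\ne0$. This implies the third for large $m$.

Fix $m\ge m_*$ with $x_m^0\ne0$. Let $P$ be the projection onto the coordinates $j\ge m$, and put
\[
H_k:=\|Pw^k\|,\qquad D_k:=\|(I-P)u^k\|.
\]
When $H_k>0$, put also
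\[
U_k:=\max\{D_k,H_k/\omega_m\},\qquad\zeta_k:=\frac{H_k}{\omega_mU_k}\in(0,1].
\]
Since $\|Pu^k\|\le H_k/\omega_m$,
\begin{equation}\label{dU}
d_k\le2U_k=\frac{2H_k}{\omega_m\zeta_k}.
\end{equation}
We prove by induction on $k\ge k_*$ that
\begin{equation}\label{ind}
H_k>0,\quad\text{and}\quad H_k\ge H_0\ \text{ or }\ \zeta_k\ge\underline\zeta.
\end{equation}
For $k=k_*$, the third inequality of \eqref{pert} gives $H_{k_*}\ge H_0>0$.

Assume \eqref{ind}. Then $|\tau_k|H_0\le\xi(1+t_k)H_k$. Indeed, if $H_k\ge H_0$, use the first inequality of \eqref{pert}. If $\zeta_k\ge\underline\zeta$, use the second, noting that $d_k\le H_k$ by \eqref{dU} and \eqref{Q}. From \eqref{diag}, \eqref{Q}, \eqref{pert} and \eqref{dU} we now obtain
\[
H_{k+1}\ge\Big(\inf_{j\ge m}|1-\mu_k\chi_j|-2\xi(1+t_k)\Big)H_k,\qquad
D_{k+1}\le\Big(1+\frac{t_k}{8}+3\xi(1+t_k)\Big)U_k .
\]
We distinguish two cases.

\noindent{\bf (a)} Let $t_k\ge32$. The infimum is at least $t_k-1$, so $H_{k+1}\ge t_kH_k/2$ and $D_{k+1}\le t_kU_k/4$. Hence $H_{k+1}\ge H_k$ and $\zeta_{k+1}\ge\min\{1,2\zeta_k\}$.

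\noindent{\bf (b)} Let $t_k<32$. From $\mu_k\ge c_1d_k^2/\|w^k\|^2$ and \eqref{angle} we get $\|w^k\|\ge2\bar\zeta\omega_md_k$. If $\zeta_k<1$, then $U_k=D_k$, and so
\[
\|w^k\|\le\omega_{m-1}D_k+H_k\le(\bar\zeta+\zeta_k)\omega_md_k .
\]
Thus $\zeta_k\ge\bar\zeta$, which is also true if $\zeta_k=1$. By \eqref{angle}, $H_{k+1}\ge\vartheta H_k$. Since $D_{k+1}\le6U_k$, it follows that $\zeta_{k+1}\ge\vartheta\bar\zeta/6=\underline\zeta$.

In both cases \eqref{ind} persists and $\zeta_{k+1}\ge\min\{2\zeta_k,\underline\zeta\}$. By \eqref{Q} and \eqref{pert}, $\zeta_{k_*}\ge|u_m^{k_*}|/d_{k_*}\ge|x_m^0|/d_{k_*}$. Therefore $\zeta_k\ge\underline\zeta$ for $k\ge N_m$, and \eqref{dU} gives
\[
\|w^k\|\ge\tfrac12\underline\zeta\,s_md_k .
\]
This proves $\lambda_k\le Cs_m^{-2}$, which settles Method 1. For Method 2, \eqref{rec} and Lemma~\ref{mult}(ii) give $\mu_k\|w^k\|\le C(\sqrt{\mu_k}+\mu_k)d_k$. Hence $s_m\mu_k\le C(\sqrt{\mu_k}+\mu_k)$. After increasing $m_*$, this yields $\mu_k\le Cs_m^{-2}$.
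\end{proof}

To choose the initial point, put
\[
W(s):=\sup_{n\in\NN}\frac{s^n}{\rho_1\cdots\rho_n}=\prod_{n\ge1}\max\{1,s/\rho_n\}\in[1,\infty],
\]
and define
\begin{equation}\label{x0}
x^0_0:=\frac12,\qquad x^0_m:=\frac{1}{s_m^2W(s_m)}\quad(m\ge1).
\end{equation}
Then $|x^0|_0^2\le\frac14+\sum_{m\ge1}s_m^{-4}\le1$. Also $\|Kx^0\|\le1$, and hence $d_0\le3\alpha$.

\begin{lemma}\label{time}
Let $x^0$ be given by \eqref{x0}, and let $N\ge1$.
\begin{description}
\item[(i)] For Method 1, $\Lambda_N\le C_2S_2(N)$, where $C_2\ge1$ is independent of $N$, $\nu$ and $\rho$. This remains true if the coordinates $m>N$ of $x^0$ are set to zero.
\item[(ii)] For Method 2, $\sum\rho_n^{-2}<\infty$ implies $\sum\mu_k<\infty$.
\end{description}
\end{lemma}
\begin{proof}
(i) Set $N_m:=\infty$ if $x_m^0=0$, and set $\mu_k:=0$ after a stop. Given $k$, let $m\ge1$ be the least index with $N_m>k$. It exists because $x_m^0\to0$. If $m=1$, then $\mu_k\le C$. Otherwise $\mu_k\le Cs_{m-1}^{-2}$ by Lemma~\ref{emerge}. In both cases $\mu_k\le CQ^2s_m^{-2}$. Thus
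\[
\Lambda_N\le C\sum_{m\ge1}\frac{\min\{N,N_m+1\}}{s_m^2}\le C+C\sum_{m\ge1}\frac{\min\{N,\log_2W(s_m)\}}{s_m^2}.
\]
Here we used $N_m\le C+2\log_2s_m+\log_2W(s_m)$ and, in the truncated case, $\sum_{m>N}Ns_m^{-2}\le C$.

Considering separately $s\ge\rho_N$ and $s<\rho_N$, we see that
\[
\min\{N,\log_2W(s)\}\le\sum_{n=1}^N\log_2^+(2s/\rho_n).
\]
Part (i) follows, because $\log_2^+t\le t$ gives
\[
\sum_{m\ge1}\frac{\log_2^+(2s_m/\rho_n)}{s_m^2}\le\frac{2}{\rho_n}\sum_{s_m>\rho_n/2}\frac1{s_m}\le\frac{8}{\rho_n^2}.
\]

(ii) Now $W$ is finite, so every $N_m$ is finite. The same argument applies to the iterations $k\ge N_{m_*}$, using the least $m>m_*$ with $N_m>k$.
\end{proof}

\begin{theorem}\label{fail}
Suppose that $\sum\rho_n^{-2}<\infty$. Consider problem \eqref{inst} with $\nu=1$ and initial point \eqref{x0}, which is of class $(\rho,1)$. Neither Method 1 nor Method 2 stops, and neither has a subsequence converging weakly to the solution.
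\end{theorem}
\begin{proof}
By Lemma~\ref{time}, $\sum\mu_k<\infty$ for both methods. For Method 1, $x_1^k=x_1^0\prod_{j<k}(1-\mu_j\chi_1)$ with $x_1^0\ne0$. No factor vanishes, by \eqref{angle}. So $x_1^k$ is never zero and has a nonzero limit.

For Method 2, $\sum\mu_kd_k<\infty$ by the Cauchy--Schwarz inequality. By \eqref{pos} and Lemma~\ref{mult}(iv), the numbers $\psi_k:=\phi_k(0)/h_k$, $k\ge1$, are positive and satisfy $\psi_{k+1}\ge(1-C\mu_kd_k)\psi_k$. Hence $\inf_{k\ge1}\psi_k>0$. Consequently $\la x^0,x^k\ra=\phi_k(0)+\|x^k\|^2$ stays above a positive constant.
\end{proof}

\begin{remark}
Take $\rho_n=n^a$ for $n\ge1$, with $\frac12<a<1$. Then \eqref{x0} is an entire periodic function from which both methods fail to solve \eqref{ode}. From the same point, Method 1 with the norm test converges strongly, by Proposition~\ref{normtest}.
\end{remark}

\begin{theorem}\label{lower1}
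For every $\rho$ and $N\ge1$ there is a linear problem of class $(\rho,1)$, in dimension at most $2N+1$, on which Method 1 with the test \eqref{IT} satisfies
\[
G(y)\ge\frac{c}{S_2(N)}\qquad\text{for all }y\in\operatorname{conv}\{x^k,\bar x^k\mid k\le N\}.
\]
If $\rho_n=L$ for $n\ge1$, one can take $\|K\|\le L$.
\end{theorem}
\begin{proof}
Use \eqref{inst} and \eqref{x0} with $\nu:=1/(2C_2S_2(N))$. Delete the coordinates $m>N$ and those with $x_m^0=0$. If $\rho_n=L$, this deletes every frequency $s_m>L$.

Since $0<\chi_0\le\nu$, Lemma~\ref{time}(i) gives $x_0^k\ge\frac12(1-\nu\Lambda_N)\ge\frac14$ for $k\le N$. In particular, the method has not stopped. As $\bar x_0^k=x_0^k/(1+\alpha\nu)$, every $y$ in the convex hull has $y_0\ge c_0:=1/(4+4\alpha)$. Take $z:=(c_0/2,0,0,\ldots)$, so that $Mz=\nu z$ and $\|z-x^0\|\le2$. Then $G(y)\ge\nu c_0^2/20$.
\end{proof}

\subsection{A Lower Bound for All Methods}

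We finish by showing that the rate obtained with the norm test is optimal. The adaptive choice of basis below is the standard one \cite{Nem92,OX}. We apply it to a Jacobi matrix whose entries grow like $\rho$.

\begin{theorem}\label{lower2}
Consider a deterministic method that is given $x^0,\rho,A_1,E$ and $B$, evaluates $K$ at most $N$ times, and returns a point $y$. There is a problem of class $(\rho,1)$ in $\RR^{2N+4}$ for which
\[
G(y)\ge\frac{1}{16\,S_1(N)}.
\]
\end{theorem}
\begin{proof}
Put $n:=2N+3$, $q_j:=\sqrt{\rho_j/2}$ and $\Sigma:=\sum_{j=0}^nq_j^{-2}$. Since $\rho$ is nondecreasing, $\Sigma=2S_1(n)\le8S_1(N)$. Given an orthonormal basis $f_0,\ldots,f_n$, define a skew operator by
\[
Kf_j:=q_jq_{j+1}f_{j+1}-q_jq_{j-1}f_{j-1},
\]
omitting the terms with index $-1$ or $n+1$. Let $x^0:=0$, $E=B=0$, and $A_1\equiv-q_0f_0/\sqrt\Sigma$.

Let $V_j$ be the span of the vectors $f_i$ with $i\le j$. Then $K$ maps $V_j$ into $V_{j+1}$ with norm at most $\rho_{j+1}$, so $|f_0|_0\le1$. Put
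\[
z_{\rm e}:=\frac1{\sqrt\Sigma}\sum_{j\text{ even}}\frac{f_j}{q_j},\qquad
z_{\rm o}:=\frac1{\sqrt\Sigma}\sum_{j\text{ odd}}\frac{f_j}{q_j}.
\]
These vectors are orthogonal, and $\|z_{\rm e}\|^2+\|z_{\rm o}\|^2=1$. By telescoping, $Kz_{\rm e}=q_nf_n/\sqrt\Sigma$ and $Kz_{\rm o}=-q_0f_0/\sqrt\Sigma$. Hence $-z_{\rm o}\in Z$, and the problem is of class $(\rho,1)$. The unit vector $z:=z_{\rm e}-z_{\rm o}$ satisfies $Mz=q_nf_n/\sqrt\Sigma$. So every $y\perp f_n$ has
\[
G(y)\ge\tfrac12\la Mz,y-z\ra=\frac1{2\Sigma}\ge\frac1{16S_1(N)}.
\]

It remains to choose the basis. Fix $f_0$, which determines $A_1$. When the $i$th query is made, $f_0,\ldots,f_{2i-2}$ have been chosen. Extend this orthonormal family by $f_{2i-1}$ so that the query lies in $V_{2i-1}$, and then by any $f_{2i}$. The answer depends only on $f_0,\ldots,f_{2i}$, so it is consistent with all later choices. We may assume that exactly $N$ queries are made. Choose $f_{2N+1}$ so that $y\in V_{2N+1}$, and complete the basis. Then $y\perp f_n$.
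\end{proof}

\section{Concluding Remarks}\label{s6}

The FBHF projection methods of \cite{BH} can dispense with a bound on the skew part, and they do so on a whole regularity class exactly when $\sum\rho_n^{-2}=\infty$. The inner product test keeps the resolvent stepsize large, but the multiplier of the projection then scales like the inverse square of the active frequency. With the norm test it scales like the inverse of that frequency. This change makes Method 1 optimal on all the classes at once. By Theorems~\ref{rate} and \ref{lower2}, a deterministic method whose worst-case gap tends to zero on a class exists if and only if $\sum\rho_n^{-1}=\infty$.

Our criteria concern whole classes in exact arithmetic, and they do not decide convergence from each individual starting point. For Method 2 we have determined the threshold but not a rate. We also leave open whether Theorem~\ref{lower2} extends to randomized methods.

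\end{document}
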